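# Tight Approximation Exponents for Deterministic Policies of Constrained Agents with Bounded Lifetimes

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent that can store only one action per state, and that must keep its expected resource usage within a budget, faces an NP-complete planning problem. We determine how much time is needed to solve this problem approximately. We consider transient constrained Markov decision problems with $K$ constraints and input size $N$, in which the expected number of steps is at most $H$ from every state under every policy. Errors are additive and are measured relative to the span of the corresponding value function. We give a deterministic algorithm that meets one constraint exactly, meets the others within $\varepsilon$, and comes within $\varepsilon$ of the best feasible deterministic policy, in time $2^{\mathrm{poly}(H,K,1/\varepsilon)}N^{H/\varepsilon+O(1)}$. Under the Exponential Time Hypothesis, the exponent $H/\varepsilon$ is optimal up to a constant factor, even with a single constraint. If every constraint may be exceeded by $\varepsilon$, time $2^{\mathrm{poly}(H,K,1/\varepsilon)}N^{O(1)}$ suffices, although time polynomial in $N$ and $1/\varepsilon$ does not unless P = NP.

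## 1 Introduction

The simplest controller that an autonomous agent can carry is a table that lists one action for each state. Such a deterministic policy needs neither memory nor a source of randomness, and in an unconstrained Markov decision problem it is as good as any other. This changes once the agent has a budget. A rover that must keep its expected energy usage below a limit can do better by randomizing, and the linear program that finds the best randomized policy does not find the best table.

Dolgov and Durfee [7] named the problem of finding the best table DET-CMDP, and their main theorem states that it is NP-complete. Feinberg [10] had shown NP-hardness for discounted problems. Later reductions need only two objectives [4, 6], and a related problem about reachability probabilities is strongly NP-complete [13]. These results leave open how well the best table can be approximated, and at what computational cost.

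One way to obtain approximations is to give the agent memory. McMahan does this for finite horizons, obtaining fully polynomial schemes for one exact constraint [20] and for several relaxed ones [21]. His policies carry an auxiliary quantity that depends on the history, so they are not tables over the original states. Another way, studied by Khonji [18], is to impose locality restrictions on the transitions. We do neither. We allow arbitrary transitions, including cycles, and measure difficulty by a bound $H$ on the expected number of steps that the agent takes. To our knowledge, no approximation scheme for DET-CMDP in this setting has been published.

Our main result replaces NP-completeness by matching bounds on the exponent of the running time. Let $N$ be the input size, $K$ the number of constraints, and $\varepsilon$ the additive error in the normalized units of section 2.3.

- With one constraint met exactly and the others within $\varepsilon$, an $\varepsilon$-optimal deterministic policy can be found in time $2^{\mathrm{poly}(H,K,1/\varepsilon)}N^{H/\varepsilon+O(1)}$ (Theorem 4).
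- Under the Exponential Time Hypothesis (ETH), this task requires time $N^{\Omega(H/\varepsilon)}$, already for $K=1$. The bound holds for every fixed $H\ge2$ and $\varepsilon\le 1/6$ with $H/\varepsilon$ above an absolute constant (Theorem 3).

The large exponent is the price of exactness. If all constraints may be exceeded by $\varepsilon$, the exponent of $N$ becomes an absolute constant (Theorem 2). Even then there is no fully polynomial scheme unless P = NP, because DET-CMDP is strongly NP-complete with one constraint, two actions and two steps (Theorem 1).

Several of our tools come from elsewhere. Enumerating the large components of a solution goes back to Sahni [22]. Grandoni, Ravi, Singh and Zenklusen [14] combine it with a reduced budget to remove constraint violations in independence systems. A policy has no elements that can simply be dropped, so we create the needed slack by a finite version of Ekeland's variational argument [9]. We also use ideas from color coding [2] and pipage rounding [1]. Our iterative deletion of states resembles the fixed-point computation that Gan and Mandal [11] use for policies with memory. Lower bounds of a similar form are known for knapsack problems with two or more exact budgets [8, 16, 19], whereas ours needs only one.

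Section 2 sets up the model. Section 3 treats soft constraints, and section 4 treats a hard constraint. Each of them first establishes the lower bound and then gives the algorithm.

## 2 The Model

### 2.1 Markov Decision Problem

Following [7], a constrained Markov decision problem (CMDP) consists of:

- a set $\mathcal S$ of $n$ states, with an initial distribution $\boldsymbol\alpha$;
- a set $\mathcal A$ of actions, of which a nonempty subset is available in each state;
- transition probabilities $p^a_{ij}$ with $\sum_j p^a_{ij}\le1$, where the missing probability ends the run;
- rewards $r_{ia}$, costs $c^k_{ia}$ and budgets $q^k$, for $k=1,\dots,K$.

The data are rational, and rewards and costs may have either sign. We write $N$ for the bit length of the whole input. A *deterministic policy* $d$ assigns an available action $d_i$ to each state $i$. Unless stated otherwise, "policy" means deterministic policy.

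### 2.2 Assumptions

We assume an integer *lifetime bound* $H\ge2$: from every state and under every policy, the expected number of actions executed is at most $H$. This covers problems whose runs have at most $H$ steps, and discounted problems with discount factor at most $1-1/H$.

A *payoff* is any array $f=[f_{ia}]$. We use a standard fact about transient problems [17]. For every payoff, one policy minimizes the expected total from all states at once. Its value vector $u$ satisfies $u_i=\min_a\big(f_{ia}+\sum_jp^a_{ij}u_j\big)$ and can be computed in polynomial time. The same holds for maximization. In particular, the maximal expected lifetimes $L_i$ satisfy

$$1\le L_i\le H,\qquad L_i\ge 1+\sum_jp^a_{ij}L_j\quad\text{for all available } a. \tag{1}$$

For a vector $x=[x_{ia}]$, let $x_i=\sum_ax_{ia}$, and let $e_j(x)=\sum_{i,a}x_{ia}p^a_{ij}$ be the inflow to $j$. The polytope of occupancy measures is

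$$X=\{x\ge0:\ x_j=\alpha_j+e_j(x)\text{ for all }j\}. \tag{2}$$

Multiplying the $j$-th equation by $L_j$ and summing shows that $\|x\|_1\le H$ on $X$. The expected execution counts $x^d$ of a policy $d$ form the unique point of $X$ supported on the pairs $(i,d_i)$. We write $h^d_i\le x^d_i$ for the probability that $d$ visits $i$.

### 2.3 Policy Value and Optimality

Let $V^d_f(i)$ be the expected total payoff of $d$ from state $i$, and let $f(d)=f\cdot x^d=\boldsymbol\alpha\cdot V_f^d$. A policy is *feasible* if $c^k(d)\le q^k$ for all $k$. DET-CMDP asks whether some feasible policy has $r(d)\ge U$, for a given $U$.

For $u\in\mathbb R^{\mathcal S}$, define the shifted payoff $f^u_{ia}=f_{ia}+\sum_jp^a_{ij}u_j-u_i$. The shifts telescope along a run, so

$$V^d_{f^u}=V^d_f-u,\qquad f^u(d)=f(d)-\boldsymbol\alpha\cdot u. \tag{3}$$

We measure errors in units of the *span*

$$\mathrm{sp}(f)=\max_{i,d,d'}\,|V^d_f(i)-V^{d'}_f(i)|.$$

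The span is at most $1$ when $V_f$ is the probability of reaching a goal, and at most $H$ when all $f_{ia}\in[0,1]$.

Let $D(d,d')$ be the probability that a run of $d$ visits a state where $d$ and $d'$ disagree. The two policies behave identically until such a visit, so

$$|f(d)-f(d')|\le \mathrm{sp}(f)\,D(d,d'). \tag{4}$$

Payoffs can be normalized in polynomial time. If $u$ is the minimal value vector of $f$, the optimality equations give $0\le f^u_{ia}\le\mathrm{sp}(f)$. Put $\hat f=f^u/\mathrm{sp}(f)$, or $\hat f=0$ if the span is zero. Then

$$\hat f_{ia}\in[0,1],\qquad f(d)-f(d')=\mathrm{sp}(f)\big(\hat f(d)-\hat f(d')\big). \tag{5}$$

## 3 Soft Constraints

We first consider an agent that can tolerate small overruns of all its budgets. We call the corresponding problem SOFT-CMDP:

> *Given a CMDP with lifetime bound $H$ and a rational $\varepsilon\in(0,1]$, find a policy $d$ with $c^k(d)\le q^k+\varepsilon\,\mathrm{sp}(c^k)$ for all $k$, and with $r(d)\ge r(d^*)-\varepsilon\,\mathrm{sp}(r)$ for every feasible policy $d^*$. If no feasible policy exists, it is also acceptable to report this.*

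### 3.1 Complexity

All our lower bounds use one construction. Suppose that $J$ *items* are partitioned into nonempty classes, and that some pairs of items from different classes are in *conflict*. A *selection* picks one item from each class. Index the classes by pairs $(b,t)$, where $b\in\{1,\dots,\mu\}$ is a *branch* and $t\in\{1,\dots,\ell\}$ is a *stage*. Given $\gamma\in(0,1]$ and $\lambda\in(0,1)$, build a CMDP as follows.

1. Create a state for each item and a *selector* state for each class. The initial distribution is uniform on the $\mu$ selectors of stage $1$.
2. Give the selector of class $(b,t)$ one action for each item $v$ of the class. This action moves to $v$ with probability $\gamma(1-\lambda)$. It also *leaks*, with probability $\gamma\lambda/J$ each, to the items that conflict with $v$ and belong to stage $t$ or later.
3. Give each item of class $(b,t)$ two actions. The action *quit* ends the run. If $t<\ell$, the action *keep* moves to the selector of $(b,t+1)$ with probability $\gamma$. If $t=\ell$, it ends the run with reward $1$.
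4. Set all other rewards to $0$, and use a single cost, equal to the reward.

Runs have at most $2\ell$ steps, and $\mathrm{sp}(r)\le1$. Every policy makes a selection. We call a branch *intact* if the policy keeps all $\ell$ items selected in it. Let $B=\gamma^{2\ell-1}(1-\lambda)^\ell$.

**Lemma 1** *(i) If some branch is not intact, then $r(d)\le(1-1/\mu)B+\ell\lambda$. (ii) If all branches are intact and two selected items conflict, then $r(d)>B$. (iii) If a conflict-free selection exists, then some policy has $r(d)=B$.*

**Proof:** A run that starts in an intact branch earns the reward without leaking with probability $B$. In any other branch this probability is $0$. A leak occurs with probability at most $\ell\lambda$, which gives (i).

For (ii), let the selected items $v$ and $w$ conflict, with $w$ in a stage no earlier than that of $v$. With positive probability a run reaches the selector of $v$, leaks to $w$, and goes on to earn the reward.

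For (iii), keep exactly the selected items. Every leak then leads to *quit*. ■

**Theorem 1** DET-CMDP *is strongly NP-complete, even with one constraint, two actions per state, runs of at most two steps, and rewards and costs in $\{0,1\}$. Unless P = NP,* SOFT-CMDP *cannot be solved on such instances in time polynomial in $N$ and $1/\varepsilon$.*

**Proof:** Membership in NP is shown in [7]. We reduce from unweighted Max-Cut [12], which asks whether a graph with $\mu\ge2$ vertices has a two-coloring with at most $e$ monochromatic edges.

Each vertex becomes a class whose two items are its colors. Items conflict if they give the same color to adjacent vertices. Take $\ell=1$, $\gamma=1$ and $\lambda=1/(2\mu)$, so that $B=1-\lambda>1/2$.

By Lemma 1(i), a policy with $r(d)\ge B$ has all branches intact. Each monochromatic edge of its selection then contributes two rewarded leaks, each of probability $1/(4\mu^3)$. If the policy quits at all unselected items, no other leak is rewarded. Hence the answer is yes exactly when some policy has reward at least $U=B$ and cost at most $q^1=B+e/(2\mu^3)$.

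All probabilities, thresholds and policy values are multiples of $1/(4\mu^3)$. The reduction therefore uses only polynomially bounded numbers, and solving SOFT-CMDP with $\varepsilon=1/(8\mu^3)$ decides the instance. ■

### 3.2 Algorithm

We will approximate the payoff vectors of all policies at once.

**Theorem 2** *Given a CMDP with lifetime bound $H$, payoffs $f^1,\dots,f^m$ with entries in $[0,1]$, and $\eta\in(0,1]$, a deterministic algorithm computes, in time $2^{\mathrm{poly}(H,m,1/\eta)}N^{O(1)}$, a list of policies with the following property. For every policy $d^*$, some listed $d$ satisfies $|f^k(d)-f^k(d^*)|\le\eta$ for all $k$.*

*Consequently,* SOFT-CMDP *can be solved in time $2^{\mathrm{poly}(H,K,1/\varepsilon)}N^{O(1)}$.*

The plan is to construct an occupancy measure that has nearly the same payoffs as $d^*$ and randomizes only in rarely visited states, and then to round it.

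#### 3.2.1 Rounding

We measure the randomization in $x$ by the quadratic form

$$\Psi(x)=\sum_i\sum_{a\ne a'}x_{ia}x_{ia'},$$

where the inner sum is over ordered pairs.

**Lemma 2** *Given a rational $x\in X$ and payoffs $f^1,\dots,f^m$ with entries in $[0,1]$, one can compute in polynomial time a policy $d$ with*

$$\sum_k\big(f^k(d)-f^k\cdot x\big)^2\le mH^3\,\Psi(x).$$

**Proof:** Define

$$\Phi(y)=\sum_k\big(f^k\cdot(y-x)\big)^2+mH^3\Psi(y).$$

Starting from $y=x$, we shrink the support of $y\in X$ without increasing $\Phi$.

Choose a policy $d$ with $y_{jd_j}>0$ whenever $y_j>0$. If $y$ has no other positive entries, then $y=x^d$. In that case we are done, since $\Psi(y)=0$ and $\Phi(y)\le\Phi(x)$.

Otherwise $y_{ia}>0$ for some $a\ne d_i$. Let $z'$ be the expected execution counts of an agent that starts in $i$, executes $a$ once, and then follows $d$. Let $z''$ be those of an agent that follows $d$ from $i$. Put $z=z'-z''$. Then $z_j=e_j(z)$ for all $j$. Also, $z$ is supported within the support of $y$, because every successor $j$ of a pair in that support has $y_j>0$. By (eq. 1), both $f^k\cdot z'$ and $f^k\cdot z''$ lie in $[0,H]$, so $|f^k\cdot z|\le H$.

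Let $\rho$ be the probability that the first agent returns to $i$. The policy obtained from $d$ by switching to $a$ at $i$ makes $1/(1-\rho)$ expected visits to $i$ when started there. Hence $1-\rho\ge1/H$, and

$$z_{ia}=1,\qquad z_{id_i}=-(1-\rho)\,z''_{id_i}\le-1/H.$$

In every other state $z$ has at most one nonzero entry, so $\Psi(z)\le-2/H$. The coefficient of $\theta^2$ in $\Phi(y+\theta z)$ is therefore at most $mH^2-2mH^2<0$.

The set $\{\theta:y+\theta z\in X\}$ is a compact interval with $0$ in its interior. By concavity, one endpoint has a value of $\Phi$ no larger than $\Phi(y)$. We move to it, and the support shrinks.

There are at most $N$ moves. Each subtracts from $y$ the vector $z$ multiplied by a ratio $y_{ja'}/z_{ja'}$. Since $z$ has bit length polynomial in $N$, the common denominator of $y$ grows by polynomially many bits per move. ■

#### 3.2.2 Segments

It is convenient to add a start state $0$ that is never re-entered. Its only action has zero payoffs and moves according to $\boldsymbol\alpha$. This preserves all policy values. For the rest of section 3, $H$ denotes the old lifetime bound plus one.

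Let $Z$ be a set of states containing $0$. A *segment from* $i\in Z$ is a vector $y\ge0$ such that:

- $y_{ia}=1$ for one action $a$, and all other entries at states of $Z$ are zero;
- $y_j=e_j(y)$ for all $j\notin Z$.

A segment describes the behavior of the agent from $i$ until its next arrival in $Z$, with randomization allowed outside $Z$. Once $a$ is fixed, the conditions are linear. Weighting the inequalities (eq. 1) by $y$ and summing gives

$$\|y\|_1+\sum_{j\in Z}e_j(y)L_j\le L_i\le H. \tag{6}$$

Suppose that we choose a segment $y^i$ for every $i\in Z$, and let $E_{ij}=e_j(y^i)$ for $i,j\in Z$. By (eq. 6), $\mathbf 1+EL\le L$ on $Z$. Iterating this inequality shows that

$$\textstyle\sum_{t\ge0}E^t\text{ has row sums at most }H. \tag{7}$$

The same bound holds for every principal submatrix of $E$.

Let $\omega$ be row $0$ of $\sum_tE^t$. We call $x=\sum_{i\in Z}\omega_iy^i$ the *assembly* of the segments. It satisfies (eq. 2), has $x_i=\omega_i$ for $i\in Z$, and uses at most one action in each state of $Z$. A policy $d$ has its own segments, namely its execution counts from $i$ until the next arrival in $Z$. Their assembly is $x^d$.

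#### 3.2.3 Constructing the List

**Proof of Theorem 2:** We may assume that $1/\eta$ is an integer. Set

$$\delta=\frac{\eta^2}{8mH^4},\qquad \zeta=\frac{\delta^2}{6H^6},\qquad M=\frac{2H^2}{\zeta\delta^2}.$$

Carter and Wegman [3] give an explicit family of $O(n^2)$ maps $g:\{1,\dots,n\}\to\{1,\dots,M\}$ in which any two distinct states collide under at most a $1/M$ fraction of the maps. We extend each map by $g(0)=0$ and call the sets $g^{-1}(b)$ *buckets*.

The *signature* $s(y)$ of a vector $y$ consists of the bucket inflows $s_b(y)=\sum_{g(j)=b}e_j(y)$, for $b=0,\dots,M$, followed by the $m$ payoffs $f^k\cdot y$. The signature is linear in $y$, and for a segment its coordinates lie in $[0,H]$. For $x\in X$, the mass of bucket $b$ is

$$w_b(x)=\sum_{g(i)=b}x_i=\mathbf 1[b=0]+s_b(x). \tag{8}$$

*The algorithm.* We try every *guess*, consisting of a map $g$, a set $I\ni0$ of at most $H/\delta$ buckets, and a target signature $t^b$ for each $b\in I$. The coordinates of the targets are multiples of $\zeta$ in $[0,H]$.

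For a given guess, let $Z=g^{-1}(I)$. A segment $y$ from $i$ is *admissible for* $Y\subseteq Z$ if

$$\|s(y)-t^{g(i)}\|_\infty\le\zeta\qquad\text{and}\qquad\sum_{j\in Z\setminus Y}e_j(y)\le\zeta. \tag{9}$$

We process the guess in three steps.

1. Start with $Y=Z$. While some $i\in Y$ has no segment admissible for $Y$, delete $i$ from $Y$. Each test takes one linear program per action.
2. If $0\notin Y$, discard the guess. Otherwise choose an admissible segment for each $i\in Y$, and the segment of some fixed policy for each $i\in Z\setminus Y$.
3. Round the assembly of these segments by Lemma 2, and add the resulting policy to the list.

There are at most $O(n^2)(M+1)^{H/\delta}(1+H/\zeta)^{(M+1+m)H/\delta}$ guesses. Each takes time polynomial in $N$ and $M$, which gives the claimed running time.

*A good guess exists.* Fix $d^*$, and write $x^*=x^{d^*}$ and $w^*_b=w_b(x^*)$. By averaging, some map $g$ satisfies

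$$\sum_{i\ne j,\ g(i)=g(j)}x^*_ix^*_j\le H^2/M.$$

Let $I=\{b:w_b^*\ge\delta\}$, which contains $0$ and has at most $H/\delta$ elements. For $b\in I$, let $i_b$ be a state of bucket $b$ with the largest value of $x^*_i$. Put $Y^*=\{i_b:b\in I\}$. For each $b\in I$,

$$\delta\,(w_b^*-x^*_{i_b})\le w_b^*(w_b^*-x^*_{i_b})\le\sum_{g(i)=b}x_i^*(w_b^*-x_i^*).$$

Summing over $b$ gives

$$\sum_{j\in Z\setminus Y^*}x^*_j\le\frac{H^2}{M\delta}=\frac{\zeta\delta}2. \tag{10}$$

In particular $x^*_{i_b}\ge\delta/2$.

Let $s^b$ be the signature of the segment of $d^*$ from $i_b$, and let $t^b$ be $s^b$ rounded down to multiples of $\zeta$. The inflow that this segment sends to $Z\setminus Y^*$, multiplied by $x^*_{i_b}$, is at most the left side of (eq. 10). That inflow is therefore at most $\zeta$, and the segment is admissible for every $Y\supseteq Y^*$. So step 1 never deletes a state of $Y^*$. Since $i_0=0$, the guess is not discarded. Let $x$ be the assembly that it produces.

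*The signatures of $x$ and $x^*$ are close.* We first claim that both $x'=x$ and $x'=x^*$ satisfy

$$\Big\|s(x')-\sum_{b\in I}w_b(x')\,s^b\Big\|_\infty\le2\zeta H^3. \tag{11}$$

Let $y^i$ be the segments of $x'$. Take $Y'=Y$ for $x$, and $Y'=Y^*$ for $x^*$. In both cases $0\in Y'$, and the segments from $Y'$ are admissible for $Y'$. The total flow that these segments send to $Z\setminus Y'$ is thus at most $\zeta H$. By (eq. 7), applied to the submatrix indexed by $Z\setminus Y'$, the total mass of $x'$ on $Z\setminus Y'$ is at most $\zeta H^2$.

The vector in (eq. 11) equals $\sum_{i\in Z}x'_i\big(s(y^i)-s^{g(i)}\big)$. The differences have norm at most $2\zeta$ for $i\in Y'$ and at most $H$ otherwise. The sum therefore has norm at most $2\zeta H+\zeta H^3\le2\zeta H^3$, which proves the claim.

Now define the row vector $\Gamma_b=w_b(x)-w_b^*$, for $b\in I$. Clearly $\|\Gamma\|_1\le2H$. By (eq. 11),

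$$\Big\|s(x)-s(x^*)-\sum_{b\in I}\Gamma_bs^b\Big\|_\infty\le4\zeta H^3. \tag{12}$$

By (eq. 8), coordinate $b'\in I$ of $s(x)-s(x^*)$ is $\Gamma_{b'}$. Let $E^\circ_{bb'}$ be the inflow to $i_{b'}$ of the segment of $d^*$ from $i_b$. This is a principal submatrix of the matrix $E$ of $d^*$, and admissibility gives $\sum_{b'\in I}|s^b_{b'}-E^\circ_{bb'}|\le\zeta$. Hence

$$\|\Gamma-\Gamma E^\circ\|_1\le4\zeta H^3|I|+2\zeta H\le5\zeta H^4/\delta.$$

Multiplying by $\sum_t(E^\circ)^t$ and using (eq. 7), we get $\|\Gamma\|_1\le5\zeta H^5/\delta$. Substituting this into (eq. 12) yields

$$\|s(x)-s(x^*)\|_\infty\le5\zeta H^6/\delta+4\zeta H^3\le6\zeta H^6/\delta=\delta. \tag{13}$$

*The rounding error is small.* By (eq. 13), every bucket outside $I$ has mass at most $2\delta$ under $x$. Since $x$ does not randomize on $Z$,

$$\Psi(x)\le\sum_{i\notin Z}x_i^2\le2\delta H.$$

Lemma 2 therefore changes each payoff by at most $\sqrt{2mH^4\delta}=\eta/2$. Together with (eq. 13), the total error is at most $\delta+\eta/2\le\eta$.

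Finally, to solve SOFT-CMDP, build the list for $\hat r,\hat c^1,\dots,\hat c^K$ with $\eta=\varepsilon$. Return the listed policy of highest reward among those that meet the relaxed budgets, and report infeasibility if there is none. Correctness follows from (eq. 5). ■

## 4 Hard Constraints

Some budgets cannot be exceeded at all. With two such budgets, deciding feasibility is already NP-hard, by a reduction from Subset Sum [6]. We therefore designate one constraint as hard, and call the resulting problem HARD-CMDP:

> *Solve* SOFT-CMDP *with the additional requirement that the returned policy satisfy $c^1(d)\le q^1$.*

When $K=1$, this asks for a feasible policy whose reward is within $\varepsilon\,\mathrm{sp}(r)$ of the optimum.

### 4.1 Complexity

We use the following consequence of ETH [15]: for some $\beta_0>0$, three-colorability of graphs with $\nu$ vertices cannot be decided in time $O(2^{\beta_0\nu})$.

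**Theorem 3** *Assume ETH. There are absolute constants $\beta,\kappa_0>0$ such that, for every fixed integer $H\ge2$ and rational $\varepsilon\in(0,1/6]$ with $H/\varepsilon\ge\kappa_0$,* HARD-CMDP *cannot be solved in time $O(N^{\beta H/\varepsilon})$.*

*This holds even with one constraint, rewards and costs in $\{0,1\}$, and runs of at most $H$ steps. It also holds for discounted problems with discount factor $1-1/H$.*

**Proof:** In the construction of section 3.1, take

$$\ell=\lfloor H/2\rfloor,\qquad\mu=\Big\lfloor\frac1{6\varepsilon}\Big\rfloor,\qquad\lambda=\frac\varepsilon{4\ell},\qquad q^1=B.$$

Let $\gamma=1$, or $\gamma=1-1/H$ for the discounted version. Then $\gamma^{2\ell-1}\ge\exp(-1)$ and $(1-\lambda)^\ell\ge23/24$. Hence $B\ge1/3$ and $B/\mu\ge2\varepsilon$. The policy that always quits is feasible.

If a conflict-free selection exists, the optimal feasible reward is $B$, by Lemma 1(iii). If none exists, Lemma 1(ii) shows that every feasible policy has a branch that is not intact. By Lemma 1(i), its reward is then at most $B-2\varepsilon+\varepsilon/4<B-\varepsilon$. Evaluating a solution of HARD-CMDP therefore tells us whether a conflict-free selection exists.

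The number of classes is $\kappa=\mu\ell\ge H/(48\varepsilon)$. We encode three-coloring by the usual grouping argument [5]. Split the $\nu$ vertices into $\kappa$ groups of size at most $\lceil\nu/\kappa\rceil$. The items of a class are the proper three-colorings of one group; if a group has none, we answer no. Two items conflict if together they make an edge monochromatic. Conflict-free selections are then exactly the proper three-colorings of the graph.

For fixed $H$ and $\varepsilon$, we have $J=O(3^{\nu/\kappa})$ and $N=O(J^4)$. Building the instance and evaluating a policy take time $\mathrm{poly}(\nu)J^{O(1)}$, with absolute exponents. An algorithm with running time $O(N^{\beta H/\varepsilon})$ would thus decide three-colorability in time

$$O(3^{192\beta\nu})+\mathrm{poly}(\nu)\,3^{O(\nu/\kappa)}.$$

For sufficiently small $\beta$ and sufficiently large $\kappa_0$, this is $O(2^{\beta_0\nu})$, a contradiction. ■

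The same construction explains why we use additive error.

**Proposition 1** *Unless P = NP, no polynomial-time algorithm finds a feasible policy whose reward is within a constant factor of the optimum, even for $K=1$, $H=2$, and rewards and costs in $\{0,1\}$.*

**Proof:** Encode three-coloring with one vertex per class. Take $\mu=1$, $\ell=\nu$, $\gamma=1/2$, $\lambda=8^{-\nu}/\nu$ and $q^1=B$. Each step continues with probability at most $1/2$, so $H=2$ is a lifetime bound. By Lemma 1, the optimum is $B\ge4^{-\nu}$ if the graph is three-colorable, and at most $8^{-\nu}$ otherwise. ■

### 4.2 Algorithm

Theorem 2 locates a policy only approximately, so it cannot certify a budget that is met with equality. We first show that, once the frequently visited states are fixed, a small change to the policy creates enough slack to absorb this error.

**Lemma 3** *Consider a CMDP with lifetime bound $H$ and a cost $c\ge0$ for which every state has an action of zero cost. Let $\tau\ge0$ and $\sigma\in(0,1]$. Suppose that $c(d^*)\le\Delta$, and that $h_i^{d^*}\le\tau$ for every state $i$ with more than one available action. Then some policy $\bar d$ satisfies:*

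*(i) $c(\bar d)\le\big(1-\frac\sigma{2H}\big)\Delta$;*

*(ii) $c_{i\bar d_i}\le\Delta/\sigma$ for every state $i$;*

*(iii) $|f(\bar d)-f(d^*)|\le(\tau+2\sigma)\,\mathrm{sp}(f)$ for every payoff $f$.*

**Proof:** Let $d^0$ choose a zero-cost action in every state. If $\Delta=0$, it suffices to switch $d^*$ to $d^0$ in the states that $d^*$ never visits. So assume $\Delta>0$.

*Creating slack.* Among the policies with $D(d^*,d)\le\tau+\sigma$, let $d'$ minimize

$$\Phi(d)=c(d)+\frac\Delta{2H}\,D(d^*,d),$$

with ties broken by minimizing $\sum_jV^d_c(j)$. We show that $d'$ satisfies (i). Since $\Phi(d')\le\Phi(d^*)\le\Delta$, this is immediate when $D(d^*,d')\ge\sigma$.

Suppose that $D(d^*,d')<\sigma$, and let $u=V^{d'}_c$. We claim that

$$c^u_{ia}\ge-\frac\Delta{2H}\quad\text{for all available pairs }(i,a). \tag{14}$$

Suppose instead that $c^u_{ia}=-G$ with $G>\Delta/(2H)$. The payoff $c^u$ vanishes on the actions of $d'$. So $a\ne d'_i$, the state $i$ has more than one action, and $h^{d^*}_i\le\tau$.

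Let $d''$ be $d'$ with the action at $i$ switched to $a$. A run of $d^*$ that meets a disagreement with $d''$, but none with $d'$, must visit $i$. Such runs have the same probability under $d^*$ and under $d'$. Therefore

$$D(d^*,d'')\le D(d^*,d')+\min\{h_i^{d^*},h_i^{d'}\}.$$

In particular $D(d^*,d'')\le\tau+\sigma$, so $d''$ is one of the competing policies.

By (eq. 3), $V_c^{d'}(j)-V_c^{d''}(j)$ equals $G$ times the expected number of visits of $d''$ to $i$ from $j$. This difference is nonnegative for all $j$ and positive for $j=i$. Moreover,

$$c(d')-c(d'')=G\,x_i^{d''}\ge G\,h_i^{d''}=G\,h_i^{d'}.$$

Thus $\Phi(d'')\le\Phi(d')$, and $d''$ has a strictly smaller sum of values. This contradicts the choice of $d'$ and proves (eq. 14).

Applying (eq. 3) to $d^0$ now gives

$$-c(d')=c(d^0)-\boldsymbol\alpha\cdot u=c^u\cdot x^{d^0}\ge-\frac\Delta{2H}\,\|x^{d^0}\|_1\ge-\frac\Delta2.$$

So $c(d')\le\Delta/2$, and $d'$ satisfies (i) in this case as well.

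*Removing expensive actions.* Let $T=\{i:V_c^{d'}(i)>\Delta/\sigma\}$. Let $\bar d$ follow $d^0$ on $T$ and $d'$ elsewhere, and put $W_i=\min\{V^{d'}_c(i),\Delta/\sigma\}\ge0$. Then

$$c_{i\bar d_i}+\sum_jp^{\bar d_i}_{ij}W_j\le W_i\quad\text{for every }i.$$

Indeed, on $T$ the left side is at most $\Delta/\sigma$, and off $T$ it is at most $V_c^{d'}(i)$. This inequality gives (ii). By (eq. 3) it also gives $c(\bar d)\le\boldsymbol\alpha\cdot W\le c(d')$, and hence (i).

Since costs are nonnegative, $c(d')$ is at least $\Delta/\sigma$ times the probability that $d'$ visits $T$. That probability is therefore at most $\sigma$, and so $D(d',\bar d)\le\sigma$. Applying (eq. 4) to the pairs $(d^*,d')$ and $(d',\bar d)$ proves (iii). ■

The lemma is used only in the analysis. The algorithm finds a substitute for $\bar d$ by means of Theorem 2.

**Theorem 4** HARD-CMDP *can be solved by a deterministic algorithm in time*

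$$2^{\mathrm{poly}(H,K,1/\varepsilon)}\,N^{H/\varepsilon+O(1)}.$$

**Proof:** Set

$$\sigma=\frac{\varepsilon^2}{6H},\qquad\tau=\varepsilon-3\sigma,\qquad\eta=\frac{\sigma^2}{2H}.$$

Since $\tau=\varepsilon(1-\frac{\varepsilon}{2H})$, we have $H/\tau\le H/\varepsilon+1$. Compute the normalized payoffs $\hat r,\hat c^2,\dots,\hat c^K$ in the original CMDP. Then do the following for every set $F$ of at most $H/\varepsilon+1$ states and every assignment of actions to $F$.

1. Remove all other actions from the states of $F$.
2. In this restricted CMDP, compute the minimal value vector $u$ of $c^1$. Put $c=(c^1)^u$ and $\Delta=q^1-\boldsymbol\alpha\cdot u$. Then $c\ge0$, and every state has an action of zero cost. By (eq. 3), the hard constraint is equivalent to $c(d)\le\Delta$. If $\Delta<0$, go on to the next assignment.
3. Remove every action with $c_{ia}>\Delta/\sigma$. Each state retains its zero-cost action.
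4. Apply Theorem 2 with accuracy $\eta$ to the payoffs $\hat r,\hat c^2,\dots,\hat c^K$ and $\sigma c/\Delta$. If $\Delta=0$, take the last payoff to be $0$. All these payoffs have entries in $[0,1]$.

Evaluate all listed policies exactly. Among those that meet the hard constraint and the relaxed soft constraints, return one of highest reward. If there is none, report infeasibility. At most $(N+1)^{H/\varepsilon+1}$ assignments are tried, which gives the running time.

To prove correctness, let $d^*$ be any feasible policy, and let $F=\{i:h_i^{d^*}>\tau\}$. Since $\sum_ih_i^{d^*}\le H$, we have $|F|\le H/\varepsilon+1$. Consider the iteration that assigns to $F$ the actions of $d^*$.

The CMDP of step 2 satisfies the hypotheses of Lemma 3, and its spans are no larger than the original ones. By part (ii) of the lemma, the policy $\bar d$ survives step 3. The list of step 4 therefore contains a policy $d$ that matches $\bar d$ within $\eta$ in all the payoffs used there. If $\Delta>0$, then

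$$c(d)\le c(\bar d)+\frac{\eta\Delta}\sigma\le\Big(1-\frac\sigma{2H}\Big)\Delta+\frac{\sigma\Delta}{2H}=\Delta.$$

If $\Delta=0$, all remaining actions have zero cost. In either case $d$ meets the hard constraint exactly.

For each $f\in\{r,c^2,\dots,c^K\}$, Lemma 3(iii) and (eq. 5) give

$$|f(d)-f(d^*)|\le(\tau+2\sigma+\eta)\,\mathrm{sp}(f)\le\varepsilon\,\mathrm{sp}(f).$$

So $d$ meets the relaxed constraints, and the returned policy has reward at least $r(d)\ge r(d^*)-\varepsilon\,\mathrm{sp}(r)$. ■

The instances in Theorem 3 have many actions per state. Under ETH this is unavoidable, as the next result shows.

**Proposition 2** HARD-CMDP *can also be solved in time $2^{\mathrm{poly}(H,K,1/\varepsilon,\log|\mathcal A|)}N^{O(1)}$.*

**Proof:** In the proof of Theorem 4, it suffices to enumerate subsets $F$ of

$$C=\{i:\max_dh_i^d>\tau\}.$$

This set can be computed by solving one unconstrained problem per state.

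Let $T=\lceil2H/\tau\rceil$. By Markov's inequality, a run lasts more than $T$ steps with probability at most $\tau/2$. So each $i\in C$ is visited within $T$ steps, under some policy, with probability at least $\tau/2$. An agent that picks available actions uniformly at random then visits $i$ within $T$ steps with probability at least $|\mathcal A|^{-T}\tau/2$. It visits at most $T$ states in that time, so $|C|\le2T|\mathcal A|^T/\tau$. Only $(|C||\mathcal A|+1)^{H/\varepsilon+1}$ assignments need to be tried. ■

### 4.3 Example

A small instance shows why hard and soft constraints behave so differently. In the construction of section 3.1, take one stage and two classes, $\{v_1,v_2\}$ and $\{w_1,w_2\}$. Let every pair of items from different classes conflict, except for $v_2$ and $w_2$. With $\gamma=1$ and $\lambda=0.01$, the budget is $B=0.99$.

The policy that selects and keeps only $v_1$ and $w_1$ has reward and cost $0.9925$. It solves SOFT-CMDP with $\varepsilon=0.01$, so under a soft constraint it does not matter which items are selected.

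Under a hard constraint, this policy is infeasible. By Lemma 1, every feasible policy that does not select both $v_2$ and $w_2$ earns at most $0.505$, while the optimum is $0.99$. An overrun of $0.0025$ thus forces the agent to identify the right actions in its most frequently visited states. The enumeration in Theorem 4 pays for exactly this search.

## 5 Summary

We have sharpened the NP-completeness theorem of Dolgov and Durfee into a quantitative statement about agents whose expected lifetime is at most $H$. With one hard constraint and additive error $\varepsilon$ relative to the spans, the exponent of the input size is at most $H/\varepsilon+O(1)$. Under ETH it is at least a constant times $H/\varepsilon$, for $\varepsilon\le1/6$ and $H/\varepsilon$ sufficiently large. The exponent becomes an absolute constant if all constraints are soft, or if the number of actions is bounded. No fully polynomial scheme exists in either case unless P = NP.

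We have not optimized the factor $2^{\mathrm{poly}(H,K,1/\varepsilon)}$, which is too large for practical use. Its best possible form remains open, as does the best constant in front of $H/\varepsilon$.
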